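\documentclass{amsart}
\usepackage{amssymb,mathrsfs,enumerate,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\ePCA}{\epsilon_{\mathrm{PCA}}}

\begin{document}

\title{Hypoelliptic Diffusion Maps: Sharp Finite Sampling Theory}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We determine the finite sampling error of Gao's \emph{Hypoelliptic Diffusion Maps} (HDM). For $N_B$ fibres of dimension $m$ over a $d$-dimensional base, with any number $N_F\geq 1$ of points per fibre, the generator is recovered uniformly at the rate $N_B^{-2/(d+6)}+(N_BN_F)^{-2/(d+m+6)}$, up to logarithms. For normalization parameter $\alpha<1$ this rate is minimax optimal, logarithms included. We prove a central limit theorem and a necessary and sufficient condition for pointwise consistency. In the hypoelliptic scaling, the limiting variance involves convolution on a nilpotent group determined by the curvature of the connection. On unit tangent bundles, the error bound and the limit law persist when tangent spaces and parallel transports are estimated by local PCA. In that setting the earlier error bound exceeded the term to be estimated.
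\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

Many data sets consist of objects with a geometry of their own, such as images, anatomical surfaces, or the tangent planes of a point cloud. Graph-based methods organize these collections by linking similar objects. They are justified by limit theorems that identify a graph Laplacian with a differential operator, and one would like to know how much data this identification requires.

For Diffusion Maps~\cite{CL} on a manifold the answer is well understood. Pointwise rates were obtained in~\cite{HAL,Singer}, and~\cite{GK} proved a central limit theorem for the unnormalized Laplacian under uniform sampling. Later, \cite[Theorem 6.2]{CW} showed that density correction does not slow the pointwise rate. Recent work treats limit laws~\cite{LGLS,BP} and minimax rates~\cite{GLV,CD} for eigenpairs. These results concern i.i.d.\ samples, one bandwidth, and an elliptic limit. Vector Diffusion Maps~\cite{SW} add parallel transports, estimated by local PCA, to the edges of the graph.

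\emph{Hypoelliptic Diffusion Maps} (HDM), introduced by Gao~\cite{Gao1}, work on the total space of a fibre bundle. One samples $N_B$ fibres and then $N_F$ points on each, so the data are dependent. The kernel has a horizontal bandwidth $\epsilon$ and a vertical bandwidth $\delta=O(\epsilon)$, and the empirical diffusion operator is expected to satisfy
\begin{equation}\label{eq:intro}
\hat H f=f+\epsilon\cL^Hf+\delta\cL^Vf+\text{error},
\end{equation}
where $\cL^H$ and $\cL^V$ are weighted horizontal and vertical Laplacians. On the unit tangent bundle of a $d$-manifold, whose fibres have dimension $m=d-1$, and for $N_F\asymp N_B$, \cite[Theorem 4.12]{Gao1} bounds the error by
\begin{equation}\label{eq:old}
\epsilon^2+\frac{1}{\sqrt{N_B\,\epsilon^{d/2}}}+\frac{1}{\sqrt{N_F\,\epsilon^{d}\delta^{m/2}}},
\end{equation}
with logarithms suppressed. (For $\alpha=0$ the proof there gains a factor $\sqrt\epsilon$ in the last two terms.) With estimated tangent spaces, \cite[Theorem 4.14]{Gao1} adds the term $\delta^{-1}(\ePCA^{1/2}+\epsilon^{3/2})$. This is at least of order $\epsilon^{1/2}$, so it hides both Laplacians in~\eqref{eq:intro} for every choice of parameters. The sequel~\cite{Gao2} extends the deterministic expansion to general bundles, while its finite sampling results remain confined to unit tangent bundles.

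In this paper we replace~\eqref{eq:old}, on every closed fibre bundle and for every $N_F\geq1$, by
\begin{equation}\label{eq:new}
\epsilon^2+\sqrt{\frac{\epsilon}{N_B\,\epsilon^{d/2}}}+\sqrt{\frac{\epsilon}{N_BN_F\,\epsilon^{d/2}\delta^{m/2}}}.
\end{equation}
For example, on $\mathrm{SO}(3)=UTS^2$ with $\delta\asymp\epsilon$ and $n$ points in total, the rate for the generator improves from $n^{-1/13}$ to $n^{-2/9}$. We show that~\eqref{eq:new} is sharp in two senses. Its random part is the exact scale of a central limit theorem, and for $\alpha<1$ no other estimator has a better worst-case rate. We also show that local PCA leaves~\eqref{eq:new} unchanged, however small $\delta$ is. In particular, HDM built from a point cloud alone converges to the horizontal Laplacian.

The limit law contains a feature with no counterpart for Diffusion Maps. The density normalization involves two steps of the random walk, and two steps detect holonomy. When $\delta\asymp\epsilon^2$, the variance is given by a convolution on a step-two nilpotent group, of the kind that models tangent spaces in sub-Riemannian geometry~\cite{Bel}. Two-step transports also occur in~\cite{YWWT}, where their holonomy is a higher order error. Here it enters at leading order.

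Three ideas come from earlier work: working with increments of $f$~\cite{Singer}, noting that errors in the degrees multiply these increments~\cite{CW}, and the block analysis of local PCA and alignment~\cite{SW}. To these we add a conditioning on the base sample. It pools the fluctuations of all fibres, and it moves transport errors from the narrow kernel onto the smooth test function. The leading transport error then cancels because it is odd.

Sections~\ref{sec:setting} and~\ref{sec:formulation} fix the geometry and define the operators. Section~\ref{sec:results} states the results, Section~\ref{sec:example} evaluates the variance on surfaces, and Section~\ref{sec:discussion} lists open questions. Geometric preliminaries are in Appendix~\ref{app:geometry} and the proofs in Appendix~\ref{app:proofs}.

\section{The Fibre Bundle Setting}\label{sec:setting}

Let $\pi:E\to M$ be a smooth fibre bundle over a closed Riemannian manifold of dimension $d\geq1$. The fibres $F_x$ are closed, have dimension $m\geq1$, and carry smoothly varying Riemannian metrics with distance $d_F$. We write $V_e=T_eF_{\pi(e)}$ and $d\mu=d\mathrm{vol}_{F_x}\,d\mathrm{vol}_M(x)$.

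Fix an Ehresmann connection. For nearby $x,y$, let $P_{yx}:F_x\to F_y$ be the parallel transport along the shortest geodesic. It need not be an isometry. For $e\in F_x$, let $\nabla^Hf(e)\in T_xM$ and $\Delta^Hf(e)$ be the gradient and Laplacian at $u=0$ of $u\mapsto f(P_{\exp_xu,x}e)$. Let $\nabla^V$ and $\Delta^V$ be the gradient and Laplacian of the fibre. The \emph{curvature}
\[
\Omega_e:T_xM\times T_xM\to V_e
\]
is the vertical part of the bracket of horizontal lifts. It is bilinear and antisymmetric. The main example is $E=UTM$ with the Levi-Civita connection, where $\Delta^H,\Delta^V$ are the operators $\Delta_S^H,\Delta^V_S$ of~\cite{Gao1}.

\begin{assumption}\label{as:tech}
\begin{enumerate}
\item The distance $\rho_M$ on $M$ is the geodesic distance or the Euclidean distance of an isometric embedding. The same holds for $\rho_F$ on the fibres, with embeddings depending smoothly on the fibre.
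\item The kernel $K:[0,\infty)^2\to[0,\infty)$ is continuous and vanishes outside $[0,1]^2$. The function $\kappa(a,b)=K(|a|^2,|b|^2)$ on $\RR^d\times\RR^m$ has integral $1$.
\item The density $p$ lies in the class $\mathcal P_R$ of probability densities on $(E,\mu)$ with $p\geq1/R$ and $\|p\|_{C^3}\leq R$.
\item $f\in C^4(E)$, $\alpha\in[0,1]$, and $0<\delta\leq\gamma_0\epsilon$ for a fixed $\gamma_0$.
\end{enumerate}
\end{assumption}

Let $\bar p(x)=\int_{F_x}p$ be the density on the base and $q=p/(\bar p\circ\pi)$ the conditional density on the fibres.

\begin{assumption}\label{as:sampling}
The points $\xi_1,\dots,\xi_{N_B}$, $N_B\geq3$, are i.i.d.\ with density $\bar p$. Given these, the points $x_{j,s}\in F_{\xi_j}$, $1\leq s\leq N_F$, are independent with density $q$.
\end{assumption}

Both assumptions are in force throughout. Constants $c,C>0$ may depend on the geometry, the kernels, $R$, $\gamma_0$, $f$, and the exponent $A$ in probability bounds. They do not depend on $p\in\mathcal P_R$, the bandwidths, or the sample sizes.

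\section{Hypoelliptic Diffusion Operators: The Formulation}\label{sec:formulation}

For $e\in F_x$ and $e'\in F_y$ put
\[
K_{\epsilon,\delta}(e,e')=K\Big(\frac{\rho_M(x,y)^2}{\epsilon},\frac{\rho_F(P_{yx}e,e')^2}{\delta}\Big),\qquad
Tg(e)=\frac{\int_EK_{\epsilon,\delta}(e,\cdot)\,g\,p\,d\mu}{\epsilon^{d/2}\delta^{m/2}}.
\]
With $\tilde p=T1$, the \emph{hypoelliptic diffusion operator} is
$H^\alpha_{\epsilon,\delta}f=T(f\tilde p^{-\alpha})/T(\tilde p^{-\alpha})$.
Set $m_{21}=\int a_1^2\kappa$, $m_{22}=\int b_1^2\kappa$, and
\begin{align*}
\cL^Hf&=\tfrac{m_{21}}2\big(\Delta^Hf+2(1-\alpha)\langle\nabla^H\log p,\nabla^Hf\rangle\big),\\
\cL^Vf&=\tfrac{m_{22}}2\big(\Delta^Vf+2(1-\alpha)\langle\nabla^V\log p,\nabla^Vf\rangle\big),
\qquad \cL_\gamma=\cL^H+\gamma\cL^V.
\end{align*}

\begin{proposition}\label{prop:bias}
For small $\epsilon$ we have $\|H^\alpha_{\epsilon,\delta}f-f-\epsilon\cL_{\delta/\epsilon}f\|_\infty\leq C\epsilon^2$.
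\end{proposition}

For smooth data this expansion is due to Gao~\cite{Gao1,Gao2}. We include a short proof because we need it uniformly on $\mathcal P_R$.

The sampling error is governed by the numbers of neighbouring fibres and of neighbouring points. Accordingly we define
\[
n_B=(N_B-1)\epsilon^{d/2},\qquad n_E=n_BN_F\delta^{m/2},\qquad \frac1{n_*}=\frac1{n_B}+\frac1{n_E},
\]
and $L=\log(N_BN_F)$.

\begin{definition}\label{def:emp}
For $e\in F_{\xi_i}$ and $e'\in F_{\xi_j}$, let $W(e,e')=K_{\epsilon,\delta}(e,e')$ if $i\neq j$, and $W(e,e')=0$ if $i=j$. Put
\[
\hat p(e)=\frac1{n_E}\sum_{j,s}W(e,x_{j,s}),\qquad
\hat H^\alpha_{\epsilon,\delta}f(e)=\frac{\sum_{j,s}W(e,x_{j,s})\,\hat p(x_{j,s})^{-\alpha}f(x_{j,s})}{\sum_{j,s}W(e,x_{j,s})\,\hat p(x_{j,s})^{-\alpha}}.
\]
The sums run over the terms with $W>0$. If the quotient is undefined we set it equal to $f(e)$.
\end{definition}

On $UTM$ this is the empirical operator of~\cite[Definition 4.11]{Gao1}, after common factors are cancelled.

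\section{Finite Sampling on Fibre Bundles}\label{sec:results}

\subsection{Sampling without Noise}

\begin{theorem}[Uniform Error Bound]\label{thm:uniform}
For every $A>0$ there is $C$ with the following property. If $\epsilon\leq1/C$ and $n_*\geq CL$, then with probability at least $1-(N_BN_F)^{-A}$,
\begin{equation}\label{eq:uniform}
\max_{i,r}\big|\hat H^\alpha_{\epsilon,\delta}f-f-\epsilon\cL^Hf-\delta\cL^Vf\big|(x_{i,r})
\leq C\Big(\epsilon^2+\sqrt{\frac{\epsilon L}{n_B}}+\sqrt{\frac{\epsilon L}{n_E}}\Big).
\end{equation}
\end{theorem}

No individual fibre has to be well sampled: $N_F=1$ is allowed.

To describe the fluctuations, fix $e\in E$ and $x=\pi(e)$. Consider a sequence of parameters with
\begin{equation}\label{eq:regime}
\begin{gathered}
\epsilon\to0,\qquad n_*\to\infty,\qquad n_*/n_B\to\lambda\in[0,1],\\
\delta/\epsilon\to\gamma\in[0,\infty),\qquad \epsilon/\sqrt\delta\to\tau\in[0,\infty].
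\end{gathered}
\end{equation}
For $\tau<\infty$, make $T_xM\times V_e$ a nilpotent group by
\[
(a,b)(a',b')=\big(a+a',\,b+b'+\tfrac\tau2\Omega_e(a,a')\big),
\]
with convolution $(\psi*_\tau\kappa)(z')=\int\psi(z)\kappa(z^{-1}z')\,dz$. For $\tau=\infty$ put $\psi*_\tau\kappa=0$. Define
\[
\psi(a,b)=\kappa(a,b)\big(\langle\nabla^Hf(e),a\rangle+\sqrt\gamma\,\langle\nabla^Vf(e),b\rangle\big),
\]
and let $\bar\psi=\int\psi\,db$ and $\bar\kappa=\int\kappa\,db$.

\begin{theorem}[Central Limit Theorem]\label{thm:clt}
Assume~\eqref{eq:regime}. If $\tau=\infty$, assume also $\Omega_e\neq0$. Conditionally on $x_{1,1}=e$,
\[
\sqrt{n_*/\epsilon}\,\big(\hat H^\alpha_{\epsilon,\delta}f(e)-H^\alpha_{\epsilon,\delta}f(e)\big)
\]
converges in distribution to a centred normal variable with variance
\begin{equation}\label{eq:variance}
\sigma^2=\frac{\lambda}{\bar p(x)}\big\|\bar\psi-\alpha\,\bar\psi*\bar\kappa\big\|_{L^2}^2
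+\frac{1-\lambda}{p(e)}\big\|\psi-\alpha\,\psi*_\tau\kappa\big\|_{L^2}^2 .
\end{equation}
\end{theorem}

The next statement needs no condition on the curvature.

\begin{corollary}[Threshold for Consistency]\label{cor:iff}
Suppose $\epsilon\to0$, $n_*\to\infty$, $\delta/\epsilon\to\gamma$, and $\nabla^Hf(e)\neq0$. Conditionally on $x_{1,1}=e$, we have $\epsilon^{-1}(\hat H^\alpha_{\epsilon,\delta}f-f)(e)\to\cL_\gamma f(e)$ in probability if and only if
\[
N_B\,\epsilon^{d/2+1}\to\infty\qquad\text{and}\qquad N_BN_F\,\epsilon^{d/2+1}\delta^{m/2}\to\infty .
\]
\end{corollary}

\begin{remark}
These results also hold on $TM$, at points with $|v|\leq R_0$, for a fixed density with $p,\bar p$ positive and $C^3$. Indeed, for small $\delta$ only the base sample and the fibre samples with $|v|\leq R_0+1$ enter. Cap off the ball of radius $R_0+2$ in each fibre to an $O(d)$-invariant sphere, and extend $q$ from $\{|v|\leq R_0+1\}$ to a positive $C^3$ conditional density. This gives a closed bundle on which the relevant samples have the same law.
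\end{remark}

\subsection{Sampling from Empirical Tangent Spaces}

Let $M\subset\RR^D$ have known dimension $d\geq2$, let $E=UTM$, and use Euclidean distances. We recall the construction of~\cite{SW,Gao1}. Let $K_{\mathrm{PCA}}\geq0$ be bounded, supported in $[0,1]$, and of positive integral.

\begin{definition}\label{def:pca}
\begin{enumerate}
\item The columns of $B_j\in\RR^{D\times d}$ are the $d$ leading orthonormal eigenvectors of
\[
\sum_{k\neq j}K_{\mathrm{PCA}}\big(|\xi_k-\xi_j|/\sqrt{\ePCA}\big)(\xi_k-\xi_j)(\xi_k-\xi_j)^\top .
\]
\item $O_{ji}$ is the orthogonal matrix nearest to $B_j^\top B_i$, and $Q_j$ is the orthonormal frame of $T_{\xi_j}M$ nearest to $B_j$, both in the Frobenius norm.
\item The vectors $c_{j,s}$ are uniform on $S^{d-1}$, independent of each other and of the base sample. They represent the points $x_{j,s}=Q_jc_{j,s}$, which satisfy Assumption~\ref{as:sampling} with constant $q$.
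\item $\mathscr H^\alpha_{\epsilon,\delta}$ is the operator of Definition~\ref{def:emp} with the weights
\[
K\big(|\xi_i-\xi_j|^2/\epsilon,\ |O_{ji}c_{i,r}-c_{j,s}|^2/\delta\big),\qquad i\neq j .
\]
\end{enumerate}
\end{definition}

The matrix $\mathscr H^\alpha_{\epsilon,\delta}$ does not involve the unknown frames $Q_j$. In~\cite{Gao1}, $c_{j,s}$ represents the normalized tangential projection of $B_jc_{j,s}$. Remark~\ref{rem:proj} shows that the two conventions give the same results.

\begin{theorem}[Empirical Tangent Spaces]\label{thm:pca}
\begin{enumerate}[(i)]
\item For every $A>0$ there is $C$ with the following property. Suppose $\ePCA\leq\epsilon\leq1/C$, $n_*\geq CL$, and $N_B\ePCA^{d/2}\geq C\log N_B$. Then with probability at least $1-2N_B^{-A}$, the bound~\eqref{eq:uniform} holds for $\mathscr H^\alpha_{\epsilon,\delta}$ with the additional term
\[
C\sqrt{\frac{\epsilon\,\log N_B}{N_B\,\ePCA^{d/2-1}}}.
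\]
If $\ePCA^{d-2}\geq\epsilon^d$, for instance if $\ePCA=\epsilon$, this term is absorbed and~\eqref{eq:uniform} holds as it stands.
\item If $\ePCA=\epsilon$, $n_B/\log N_B\to\infty$, and $n_*\epsilon^3\to0$, then Theorem~\ref{thm:clt} holds for $\mathscr H^\alpha_{\epsilon,\delta}$ with the same variance.
\end{enumerate}
\end{theorem}

The condition $n_*\epsilon^3\to0$ says that the bias $O(\epsilon^2)$ is smaller than the fluctuations.

\subsection{Minimax Optimality}

Put
\[
\mathfrak r=\Big(\frac{\log N_B}{N_B}\Big)^{\frac2{d+6}}+\Big(\frac{\log N_B}{N_BN_F}\Big)^{\frac2{d+m+6}} .
\]

\begin{theorem}[Minimax Rate]\label{thm:minimax}
Fix $\gamma\geq0$ and $A>0$. The following hold for all sufficiently large $N_B$, with constants that may depend on $\gamma$ and $\alpha$.
\begin{enumerate}[(i)]
\item Let $N_F\leq N_B^A$ and $\epsilon=\mathfrak r$. For every $p\in\mathcal P_R$, the estimator
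\[
\hat t=\epsilon^{-1}\big[(2-\gamma)\hat H^\alpha_{\epsilon,\epsilon}f+(\gamma-1)\hat H^\alpha_{\epsilon,2\epsilon}f-f\big]
\]
satisfies $\max_{i,r}|\hat t-\cL_\gamma f|(x_{i,r})\leq C\mathfrak r$ with probability at least $1-N_B^{-A}$. If $\gamma>0$, so does $\epsilon^{-1}(\hat H^\alpha_{\epsilon,\gamma\epsilon}f-f)$.
\item Let $\alpha<1$, $\nabla^Hf\not\equiv0$, and $R\geq2\max\{\mu(E),1/\mu(E)\}$. For every $N_F\geq1$ and every estimator $\hat t$, even one that knows $E$, the connection and $f$,
\[
\sup_{p\in\mathcal P_R}\PP_p\Big\{\max_{i,r}|\hat t-\cL_\gamma f|(x_{i,r})\geq c\,\mathfrak r\Big\}\geq\frac12 .
\]
\end{enumerate}
\end{theorem}

Thus further points on each fibre improve the rate until $N_F\asymp(N_B/\log N_B)^{m/(d+6)}$, and no longer after that. A similar transition is known for discretely observed functional data~\cite{CY}.

\section{An Example and the Hypoelliptic Limit}\label{sec:example}

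To recover $\cL^H$ with bias $O(\epsilon)$ from a single Markov matrix, one takes $\delta\asymp\epsilon^2$. Theorem~\ref{thm:uniform} then gives the rate
\[
(L/N_B)^{2/(d+6)}+\big(L/(N_BN_F)\big)^{2/(d+2m+6)} .
\]
Here $d+2m$ is the homogeneous dimension of the group in Theorem~\ref{thm:clt}, and $0<\tau<\infty$. So the nilpotent regime arises from the natural choice of bandwidths.

Let $E=UTM$ for a surface with Gauss curvature $\mathcal K$. The round sphere gives $\mathrm{SO}(3)$. Then $\Omega_e(a,a')=\pm\mathcal K(x)(a_1a_2'-a_2a_1')$, and the group is the Heisenberg group when $\tau\mathcal K(x)\neq0$. Take $\gamma=0$, $\nabla^Hf(e)=(1,0)$, $s=\tau\mathcal K(x)/4$, and $\kappa=\pi^{-3/2}\exp(-|a|^2-b^2)$. A Gaussian integral shows that the Fourier transform of $\psi*_\tau\kappa$ in $b$, at frequency $t$, is
\[
\frac1{4\pi}(a_1\mp ist\,a_2)\exp\Big(-\frac{t^2+(1+s^2t^2)|a|^2}2\Big).
\]
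By Plancherel's theorem,
\[
\frac{\|\psi-\alpha\psi*_\tau\kappa\|^2}{\|\psi\|^2}
=1-\frac1{\sqrt{2\pi}}\int_\RR\Big(\frac{8\alpha\exp(-3t^2/4)}{(3+s^2t^2)^2}-\frac{\alpha^2\exp(-t^2)}{4(1+s^2t^2)}\Big)dt .
\]
For $\alpha=1$ this ratio is about $0.45$ at $s=0$ and tends to $1$ as $|s|\to\infty$. Density normalization therefore removes more than half of the fibre variance at a flat point, and strong curvature cancels this gain.

The Gaussian is not compactly supported. Theorem~\ref{thm:clt} applies to its continuous truncations after rescaling the bandwidths, and by Young's inequality their ratios converge to the one above, uniformly in $s$.

\section{Discussion and Future Work}\label{sec:discussion}

The sampling error of HDM has two asymptotically independent parts, controlled by $n_B$ and $n_E$, and estimating the connection by local PCA adds nothing at leading order. We leave three questions open.
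\begin{enumerate}[1)]
\item \emph{Higher steps.} If $\Omega_e=0$ and $\delta\ll\epsilon^2$, we find the order of the fluctuations but not their law. We expect derivatives of the curvature, and groups of higher step, to appear.
\item \emph{The case $\alpha=1$.} The target then does not depend on $p$, so Theorem~\ref{thm:minimax}(ii) has no analogue when the bundle is known. A lower bound would have to treat the geometry as unknown.
\item \emph{Spectral fluctuations.} Our results concern the action on a smooth function. We do not know whether the curvature enters the limit laws of eigenvectors in the same way.
\end{enumerate}

\appendix

\section{The Local Geometry of Fibre Bundles}\label{app:geometry}

From now on $h=\sqrt\epsilon$ and $\ell=\sqrt\delta\leq Ch$, and $h$ is small.

\subsection{Charts Adapted to the Kernel}

The function $\rho_M(x,\exp_xu)^2$ is smooth near $u=0$ and equals $|u|^2+O(|u|^4)$. By Taylor's formula it equals $\langle u,\mathsf M_x(u)u\rangle$ for a smooth symmetric $\mathsf M_x(u)=I+O(|u|^2)$. Inverting $u\mapsto\mathsf M_x(u)^{1/2}u$, as in the Morse lemma, gives a smooth family of charts $\phi_x$ with
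\[
\rho_M(x,\phi_x(u))=|u|,\qquad \phi_x(u)=\exp_x\big(u+O(|u|^3)\big).
\]
In the same way we obtain charts $\varphi_e$ from $V_e$ to the fibre, with $\rho_F(e,\varphi_e(w))=|w|$. Their Jacobians are $J^M_x(u)=1+O(|u|^2)$ and $J^F_e(w)=1+O(|w|^2)$.

Choose linear isometries $\iota_{e'e}:V_e\to V_{e'}$, smooth in nearby $e,e'$, with $\iota_{ee}=I$. For $e\in F_x$ put
\[
\Phi_e(u,w)=\varphi_{e'}(\iota_{e'e}w),\qquad e'=P_{\phi_x(u),x}\,e .
\]
In this chart $d\mu=J_e\,du\,dw$, and
\begin{equation}\label{eq:chart}
K_{\epsilon,\delta}\big(e,\Phi_e(ha,\ell b)\big)=\kappa(a,b),\qquad J_e=1+O(|u|^2+|w|^2).
\end{equation}
Moreover,
\begin{equation}\label{eq:gauge}
d_F\big(\Phi_e(u,w),\,P_{\phi_x(u),x}\varphi_e(w)\big)\leq C|w|(|u|+|w|),
\end{equation}
because the two maps agree at $w=0$ and their $w$-derivatives there agree when $u=0$.

\subsection{Averages along Fibres}

For $z\in F_y$ and a function $g$ on $F_y$, define
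\[
\cA_ag(z)=\ell^{-m}\int_{F_y}K\big(|a|^2,\rho_F(z,\cdot)^2/\ell^2\big)\,g\,q\,d\mathrm{vol}_{F_y}.
\]
Lipschitz norms below include the supremum norm.

\begin{lemma}\label{lem:avg}
Uniformly in $a$ and $\ell$,
\begin{equation}\label{eq:lip}
\|\cA_ag\|_{\mathrm{Lip}(F_y)}\leq C\|g\|_{\mathrm{Lip}(F_y)}.
\end{equation}
If $\|g\|_{C^2(E)}\leq C$ and $|u|,|w|\leq Ch$, then
\begin{gather}
\cA_ag(z)=\bar\kappa(a)\big[(gq)(z)+O(\ell^2)\big],\label{eq:avg0}\\
\cA_ag(\Phi_e(u,w))-\cA_ag(\Phi_e(u,0))=\bar\kappa(a)\langle\nabla^V(gq)(e),w\rangle+O(h|w|).\label{eq:avg1}
\end{gather}
\end{lemma}

\begin{proof}
In a local orthonormal frame of the vertical bundle, $\cA_ag(z)=\int\kappa(a,b)\mathsf G(z,\ell b)\,db$, where $\mathsf G(z,w')=(gq)(\varphi_z(w'))J^F_z(w')$. This function is as regular as $gq$, which gives~\eqref{eq:lip}. Taylor expansion in $w'$ and evenness in $b$ give~\eqref{eq:avg0}. The $w$-gradient of $\mathsf G(\Phi_e(u,w),w')$ is Lipschitz in $(u,w,w')$ and equals $\nabla^V(gq)(e)$ at the origin. This gives~\eqref{eq:avg1}.
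\end{proof}

\subsection{Holonomy of Small Triangles}

\begin{lemma}\label{lem:hol}
If $|u|,|u'|,|w|\leq Ch$, then
\[
P_{\phi_x(u'),\phi_x(u)}\Phi_e(u,w)=\Phi_e\big(u',\,w+\tfrac12\Omega_e(u,u')+O(h|w|+h^3)\big).
\]
\end{lemma}

\begin{proof}
First use the radial coordinates $(u,w)\mapsto P_{\exp_xu,x}\varphi_e(w)$. Horizontal curves solve $\dot w=\mathsf A(u,w)\dot u$ with $\mathsf A$ smooth. Rays are horizontal, so $\mathsf A(u,w)u=0$. Hence $\mathsf A(0,w)=0$ and $\mathsf A(u,w)\dot u=\mathsf C_w(u,\dot u)+O(|u|^2|\dot u|)$, with $\mathsf C_w$ bilinear and antisymmetric. Taking the bracket of the lifts of two constant fields at the origin gives $\Omega_e=2\mathsf C_0$.

The geodesic from $u$ to $u'$ is $u+t(u'-u)+O(h^2)$ in $C^1[0,1]$. Along its lift, $w=O(h)$ and $\dot w=\frac12\Omega_e(u,u')+O(h^3)$. Integrate this, and return to the chart $\Phi_e$ using~\eqref{eq:gauge}.
\end{proof}

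\section{Proofs of Theorems~\ref{thm:uniform}, \ref{thm:clt}, \ref{thm:pca}, and~\ref{thm:minimax}}\label{app:proofs}

We drop the indices of $H$ and $\hat H$.

\subsection{The Bias}

\begin{proof}[Proof of Proposition~\ref{prop:bias}]
By~\eqref{eq:chart}, $\tilde p(e)=\int\kappa(a,b)\,(J_e\,p\circ\Phi_e)(ha,\ell b)\,da\,db$. Differentiating in $e$ in local frames, and using that $\kappa$ is even, gives $\|\tilde p\|_{C^3}\leq C$ and $\|\tilde p-p\|_{C^1}\leq Ch^2$. Put $g=p\tilde p^{-\alpha}$. Then
\[
Hf(e)-f(e)=\frac{\int\kappa(a,b)\big[(f\circ\Phi_e-f(e))\,J_e\,g\circ\Phi_e\big](ha,\ell b)\,da\,db}{g(e)+O(h^2)} .
\]
The first factor in the bracket is $C^4$ and vanishes at $0$, and the rest is $C^3$. So the bracket is a cubic polynomial up to $O(h^4)$. Monomials that are odd in some coordinate integrate to zero. The numerator is therefore
\[
\tfrac{m_{21}}2h^2\big(g\Delta^Hf+2\langle\nabla^Hg,\nabla^Hf\rangle\big)+\tfrac{m_{22}}2\ell^2\big(g\Delta^Vf+2\langle\nabla^Vg,\nabla^Vf\rangle\big)+O(h^4).
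\]
Finally, $\|g-p^{1-\alpha}\|_{C^1}\leq Ch^2$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:uniform}}

We treat exact and estimated transports together. Write $F_j=F_{\xi_j}$, $P_{ji}=P_{\xi_j\xi_i}$, and $a_{ij}=\phi_{\xi_i}^{-1}(\xi_j)/h$. Compactly supported functions of $a_{ij}$ are read as zero when $\xi_j$ is outside the chart. Write $j\sim i$ if $j\neq i$ and $\rho_M(\xi_i,\xi_j)\leq h$. Let $\cB$ be the $\sigma$-field of the base sample.

\begin{definition}\label{def:acc}
Let $\hat P_{ji}:F_i\to F_j$, for $j\sim i$, be maps determined measurably by the base sample, and let $0\leq\eta,\zeta\leq h$. The maps are \emph{$(\eta,\zeta)$-accurate} on an event $\mathcal T\in\cB$ if there is a deterministic measurable family of \emph{odd} maps $\omega_e:T_{\pi(e)}M\to V_e$, with $|\omega_e(u)|\leq\eta$ for $|u|\leq h$, such that on $\mathcal T$
\[
d_F\big(\hat P_{ji}e,\ \Phi_e(ha_{ij},\omega_e(ha_{ij}))\big)\leq\zeta\qquad\text{for all }j\sim i,\ e\in F_i .
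\]
\end{definition}

Exact transports are $(0,0)$-accurate on the whole sample space. From now on $W$, $\hat p$ and $\hat H$ are built from $(\eta,\zeta)$-accurate maps $\hat P_{ji}$, and $W^\circ$ is the kernel built from $P_{ji}$. Put $W_e=W(e,\cdot)$. On $\mathcal T$, both $W_e$ and $W_e^\circ$ are supported within distance $C_1h$ of $e$, for a constant $C_1$ and a fixed metric on $E$. Define measures
\[
\nu=\frac1{n_E}\sum_{j,s}\delta_{x_{j,s}},\qquad
\bar\nu=\EE[\nu\mid\cB]=\frac1{n_B\ell^m}\sum_jq\,\mathrm{vol}_{F_j},\qquad\theta=\nu-\bar\nu .
\]
For $e\in F_i$ we then have
\begin{equation}\label{eq:condmean}
\bar\nu(W_eg)=\frac1{n_B}\sum_{j\sim i}\cA_{a_{ij}}g(\hat P_{ji}e).
\end{equation}

We use Bernstein's inequality in the following form. If the $Y_k$ are independent, $|Y_k|\leq C\Lambda$, $\sum\EE Y_k^2\leq C\Lambda^2n$, and $n\geq t\geq1$, then for any $A'>0$ we have $|\sum(Y_k-\EE Y_k)|\leq C_{A'}\Lambda\sqrt{nt}$ with probability at least $1-\exp(-A't)$.

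\begin{lemma}\label{lem:dev}
Let $n_*\geq L$ and $e=x_{i,r}$. Let $g$ be a function determined by $e$, with $\|g\|_{C^2}\leq C$ and $|g|\leq\Lambda$ within distance $C_1h$ of $e$. On $\mathcal T$, outside an event of probability $4\exp(-A'L)$,
\[
|\nu(W_eg)-Tg(e)|\leq C\big[(\Lambda+\eta)\sqrt{L/n_*}+h\eta+\zeta\big].
\]
\end{lemma}

\begin{proof}
Condition on $e$. By Bernstein's inequality we may assume $\#\{j:j\sim i\}\leq Cn_B$. Split the error as
\[
\theta(W_eg)+\bar\nu\big((W_e-W^\circ_e)g\big)+\big[\bar\nu(W_e^\circ g)-Tg(e)\big].
\]

Given also $\cB$, the variables $(W_eg)(x_{j,s})$ with $j\sim i$ are independent. Each is bounded by $C\Lambda$ and is nonzero with probability at most $C\ell^m$. Their second moments sum to at most $C\Lambda^2n_E$. So the first term is $O(\Lambda\sqrt{L/n_E})$.

By~\eqref{eq:condmean}, \eqref{eq:lip} and~\eqref{eq:avg1}, the second term equals
\begin{equation}\label{eq:transport}
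\frac1{n_B}\sum_{j\neq i}\bar\kappa(a_{ij})\big\langle\nabla^V(gq)(e),\omega_e(ha_{ij})\big\rangle+O(h\eta+\zeta).
\end{equation}
The summands are i.i.d.\ and odd in $a_{ij}$, and $a_{ij}$ has density $h^d(\bar p(\xi_i)+O(h))$ on the unit ball. Hence the normalized sum has mean $O(h\eta)$, and it deviates from its mean by $O(\eta\sqrt{L/n_B})$.

The third term is the centred version of $n_B^{-1}\sum_{j\neq i}\cA_{a_{ij}}g(P_{ji}e)$. The summands are i.i.d., bounded by $C\Lambda$, and nonzero with probability $O(h^d)$. So this term is $O(\Lambda\sqrt{L/n_B})$.
\end{proof}

\begin{proposition}\label{prop:uniform}
If $\epsilon\leq1/C$ and $n_*\geq CL$, then on $\mathcal T$, outside an event of probability $(N_BN_F)^{-A}$,
\[
\max_{i,r}|\hat Hf-Hf|(x_{i,r})\leq C\big(h\sqrt{L/n_*}+h\eta+\zeta\big).
\]
\end{proposition}

\begin{proof}
For a sample point $e$ put $g=(f-f(e))\tilde p^{-\alpha}$. Then
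\begin{equation}\label{eq:ratio}
\hat Hf(e)-f(e)=\frac{\nu\big(W_e(f-f(e))\hat p^{-\alpha}\big)}{\nu(W_e\hat p^{-\alpha})},\qquad
Hf(e)-f(e)=\frac{Tg(e)}{T(\tilde p^{-\alpha})(e)} .
\end{equation}
Apply Lemma~\ref{lem:dev} at every sample point to $1$ and $\tilde p^{-\alpha}$ with $\Lambda=C$, and to $g$ with $\Lambda=Ch$. Take $A'$ large enough for the union bound.

Let $s=\sqrt{L/n_*}+h\eta+\zeta$, which is small. The first application gives $|\hat p-\tilde p|\leq Cs$ at all sample points. Since $|f-f(e)|\leq Ch$ on the support of $W_e$, replacing $\hat p$ by $\tilde p$ in~\eqref{eq:ratio} changes the numerator by $O(hs)$ and the denominator by $O(s)$. By the other two applications, the numerators in~\eqref{eq:ratio} differ by $O(h\sqrt{L/n_*}+h\eta+\zeta)$ and the denominators by $O(s)$. The claim follows because $Tg(e)=O(h)$ and $T(\tilde p^{-\alpha})\geq c$.
\end{proof}

Theorem~\ref{thm:uniform} is the case $\eta=\zeta=0$, combined with Proposition~\ref{prop:bias}.

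\subsection{Proofs of Theorem~\ref{thm:clt} and Corollary~\ref{cor:iff}}

All probabilities in this subsection are conditional on $x_{1,1}=e$. Theorem~\ref{thm:clt} is the case $\eta=\zeta=0$ of the following.

\begin{proposition}\label{prop:clt}
Theorem~\ref{thm:clt} holds for $(\eta,\zeta)$-accurate transports, provided that
\begin{equation}\label{eq:cltacc}
\PP(\mathcal T)\to1,\qquad \eta+\zeta=o(h^2),\qquad h\eta+\zeta=o(hn_*^{-1/2}).
\end{equation}
\end{proposition}

\begin{proof}
Write $a_j=a_{1j}$, and let $p_e=p(e)$, $q_e=q(e)$, $\bar p_x=\bar p(x)$. Remove the fibre $F_1$ from $\nu,\bar\nu,\theta$. This does not affect integrals against $W_e$. For $e'\in F_j$ with $j\sim1$, decompose the error of the degree as
\begin{equation}\label{eq:degree}
\hat p(e')-\tilde p(e')=\Xi(e')+\theta(W_{e'})+\hat p_1(e'),
\end{equation}
where $\Xi(e')=\bar\nu(W_{e'})-\tilde p(e')$ and $\hat p_1(e')=n_E^{-1}\sum_sW(e',x_{1,s})$.

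Let $\mathcal G\in\cB$ be the event that $\mathcal T$ holds, that at most $Cn_B$ base points lie within $2h$ of $x$, and that $\sum_{k\neq1,j}\bar\kappa(a_{jk})\geq cn_B$ for all $j\sim1$. By the Chernoff bound, the expected number of $j$ violating the last condition is at most $Cn_B\exp(-cn_B)$. Hence $\PP(\mathcal G)\to1$, and we work on $\mathcal G$.

There $c\leq\bar\nu(W_{e'})\leq C$ by~\eqref{eq:avg0}. Given $\cB$, the expected number of sample points in $\{W_e>0\}$ with $\hat p<c/2$ is at most $Cn_E\exp(-cn_E)$. So with probability tending to one there are none. Given $\cB$ and $e'=x_{j,s}$, independence of the other fibres yields
\begin{equation}\label{eq:moments}
\EE\,\theta(W_{e'})^2\leq \frac C{n_E},\qquad
\EE\,\hat p_1(e')^2\leq C\frac{(1+N_F\ell^m)^2}{n_E^2}=\frac C{n_*^2}.
\end{equation}

\emph{Step 1: the base fluctuation of the degrees.} For $e'\in F_j$ with $j\sim1$, let $S(e')=S_j$ and $X(e')$ be the sums
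\[
\frac1{n_B}\sum_{k\neq1,j}\bar\kappa(a_{jk})\qquad\text{and}\qquad
\frac1{n_B}\sum_{k\neq1,j}\big[\cA_{a_{jk}}1(P_{kj}e')-q_e\bar\kappa(a_{jk})\big],
\]
each centred by its conditional mean given $\xi_j$. By~\eqref{eq:condmean} and~\eqref{eq:lip},
\[
\Xi=q_eS+X+O(\eta+\zeta+N_B^{-1}).
\]
We have $\EE[S_j^2\mid\xi_j]\leq C/n_B$. For $e'$ within $C_1h$ of $e$, the summands of $X(e')$ are $O(h)$ by~\eqref{eq:avg0}, so $\EE[X(e')^2\mid\xi_j]\leq Ch^2/n_B$. Hence $\EE\,\bar\nu(W^\circ_e|X|)\leq Chn_B^{-1/2}$.

On $\mathcal G$ we have $\|X\|_{\mathrm{Lip}(F_j)}\leq C$. By~\eqref{eq:lip}, replacing $W^\circ_e$ by $W_e$ in $\bar\nu(W^\circ_e|X|)$ therefore costs $O(\eta+\zeta)=o(n_*^{-1/2})$. Since $\Xi$ and $S$ are bounded on $\mathcal G$, we conclude that
\begin{equation}\label{eq:Xi}
\begin{gathered}
\bar\nu(W_e|\Xi-q_eS|)=o_P(n_*^{-1/2}),\qquad\bar\nu(W_eS^2)=O_P(n_B^{-1}),\\
\bar\nu(W_e\Xi^2)=o_P(n_*^{-1/2}).
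\end{gathered}
\end{equation}

\emph{Step 2: linearization.} Let $\mathsf N$ and $\mathsf D$ be the empirical numerator and denominator in~\eqref{eq:ratio}, let $g$ be as there, and put $\beta=h^{-1}W_e\,g/\tilde p$. Then $|\beta|\leq CW_e$. Expanding $\hat p^{-\alpha}$ about $\tilde p$ gives
\[
h^{-1}\mathsf N=\nu(\beta\tilde p)-\alpha\,\nu\big(\beta(\hat p-\tilde p)\big)+O\big(\nu(W_e(\hat p-\tilde p)^2)\big).
\]
The remainder is $o_P(n_*^{-1/2})$ by~\eqref{eq:degree}--\eqref{eq:Xi}. Insert~\eqref{eq:degree} and $\nu=\bar\nu+\theta$ into the middle term. Three of the resulting pieces are negligible.
\begin{itemize}
\item $\nu(\beta\hat p_1)=O_P(1/n_*)$ by~\eqref{eq:moments}.
\item Given $\cB$, $\theta(\beta\Xi)$ is centred with variance at most $n_E^{-1}\bar\nu(\beta^2\Xi^2)=o_P(1/n_E)$.
\item $\iint\beta(e')W(e',e'')\,d\theta(e')\,d\theta(e'')$ is a sum of doubly centred terms indexed by pairs of sample points on distinct fibres. Given $\cB$, terms with different unordered pairs are uncorrelated. So its second moment is at most $2n_E^{-2}\iint\beta^2W^2\,d\bar\nu\,d\bar\nu\leq Cn_E^{-2}$.
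\end{itemize}
Put $\Gamma(e'')=\int\beta(e')W(e',e'')\,d\bar\nu(e')$ and $G=\beta\tilde p-\alpha\Gamma$. Using~\eqref{eq:Xi} once more, we get
\begin{equation}\label{eq:lin}
h^{-1}\mathsf N=\bar\nu(\beta\tilde p)-\alpha q_e\bar\nu(\beta S)+\theta(G)+o_P(n_*^{-1/2}).
\end{equation}

The same estimates give $\nu(W_e|\hat p-\tilde p|)=O_P(n_*^{-1/2})$. The proof of Lemma~\ref{lem:dev}, with Chebyshev's inequality in place of Bernstein's, then gives $\mathsf D=T(\tilde p^{-\alpha})(e)+O_P(n_*^{-1/2})$. In particular $\mathsf D\to p_e^{1-\alpha}$. Since $Tg(e)=O(h^2)$,
\begin{equation}\label{eq:quot}
\hat Hf(e)-Hf(e)=(\mathsf N-Tg(e))/\mathsf D+O_P(h^2n_*^{-1/2}).
\end{equation}

\emph{Step 3: the base terms.} For bounded $\chi$ supported in $\{|a|\leq2\}$, put $\theta_B(\chi)=n_B^{-1}\sum_{j\geq2}(\chi(a_j)-\EE\chi(a_j))$. Its variance is at most $C\|\chi\|_\infty^2/n_B$. For fixed $\chi$, Lindeberg's theorem gives $\sqrt{n_B}\,\theta_B(\chi)\Rightarrow N(0,\bar p_x\|\chi\|_{L^2}^2)$.

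By~\eqref{eq:transport} and Chebyshev's inequality, replacing $W$ by $W^\circ$ in $\bar\nu(\beta\tilde p)=h^{-1}\bar\nu(W_eg)$ costs $h^{-1}O_P(h\eta+\zeta+\eta n_B^{-1/2})=o_P(n_*^{-1/2})$. By~\eqref{eq:avg0}, $h^{-1}\cA_ag(\Phi_e(ha,0))=p_e^{-\alpha}q_e\bar\psi(a)+O(h)$. Hence
\[
\bar\nu(\beta\tilde p)-h^{-1}Tg(e)=p_e^{-\alpha}q_e\,\theta_B(\bar\psi)+o_P(n_*^{-1/2}).
\]
Similarly, \eqref{eq:lip} and~\eqref{eq:avg0} applied to $g/\tilde p$ give
\[
\bar\nu(\beta S)=p_e^{-\alpha-1}q_e\cdot\frac1{n_B}\sum_{j\geq2}\bar\psi(a_j)S_j+o_P(n_B^{-1/2}).
\]
The normalized sum runs over pairs $j\neq k$ and is already centred in $\xi_k$. We apply Hoeffding's decomposition~\cite{Hoe}. The doubly centred part has second moment at most $Cn_B^{-4}N_B^2h^{2d}=O(n_B^{-2})$. The remaining part is $\theta_B(\chi_h)$, where
\[
\chi_h(a')=\frac{N_B-2}{n_B}\,\EE\big[\bar\psi(a_j)\bar\kappa(a_{jk})\mid a_k=a'\big].
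\]
Since $|a_{jk}|=|a_j-a_k|+o(1)$, we have $\chi_h\to\bar p_x\,\bar\psi*\bar\kappa$ uniformly.

The function $G$ is bounded and lives on $O(n_B)$ fibres. Fubini's theorem gives
\begin{equation}\label{eq:L1}
\int_{F_k}(|\beta|+|\Gamma|)\leq C\ell^m\qquad\text{for every }k .
\end{equation}
It follows that
\begin{equation}\label{eq:condvar}
n_E\operatorname{Var}(\theta(G)\mid\cB)=\bar\nu(G^2)+O(\ell^m)\leq C .
\end{equation}
Combining these facts with~\eqref{eq:lin}, \eqref{eq:quot} and $p_e=\bar p_xq_e$, we obtain
\begin{equation}\label{eq:repr}
\frac{\hat Hf(e)-Hf(e)}h=\frac{\theta_B(\bar\psi-\alpha\bar\psi*\bar\kappa)}{\bar p_x}+p_e^{\alpha-1}\theta(G)+o_P(n_*^{-1/2}).
\end{equation}
So far no hypothesis on $\tau$ or $\Omega_e$ has been used.

\emph{Step 4: the fibre term.} We claim that
\begin{equation}\label{eq:G2}
\bar\nu(G^2)\to p_e^{1-2\alpha}\|\psi-\alpha\psi*_\tau\kappa\|^2_{L^2}\qquad\text{in probability.}
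\end{equation}
This suffices. Given $\cB$, the variable $\sqrt{n_E}\,\theta(G)$ is a sum of independent centred terms of size $O(n_E^{-1/2})$. By~\eqref{eq:condvar} and~\eqref{eq:G2}, its conditional characteristic function converges in probability to a deterministic Gaussian one. The first term of~\eqref{eq:repr} is $\cB$-measurable, so the two terms are asymptotically independent, and~\eqref{eq:variance} follows.

Suppose first that $\tau<\infty$. Then $\eta+\zeta=o(\ell)$. Use the coordinates $z=(a,b)\mapsto\Phi_e(ha,\ell b)$. By Lemma~\ref{lem:hol}, $\beta$ and $\Gamma$ are supported in a fixed ball. On that ball, uniformly,
\[
\beta\tilde p=p_e^{-\alpha}\psi+o(1),\qquad W(z,z')=\kappa(z^{-1}z')+o(1).
\]
The second relation holds for points on distinct fibres, and follows from Lemma~\ref{lem:hol} and the uniform continuity of $K$.

By the law of large numbers on the base, $\bar\nu(\chi)\to p_e\int\chi\,dz$ in probability for each continuous compactly supported $\chi$. By a finite net argument, this convergence is uniform over the equicontinuous family $z\mapsto\psi(z)\kappa(z^{-1}z')$. The one fibre excluded by $W$ contributes $O(1/n_B)$. Thus $\Gamma\to p_e^{-\alpha}\psi*_\tau\kappa$ uniformly in probability, which gives~\eqref{eq:G2}.

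Suppose next that $\tau=\infty$. Then $\ell=o(h^2)$ and $\gamma=0$. On $F_j$ we have $\beta\tilde p=W_e\,(p_e^{-\alpha}\langle\nabla^Hf(e),a_j\rangle+o(1))$. Integrating in the fibre chart centred at $\hat P_{j1}e$ gives
\begin{equation}\label{eq:beta2}
\ell^{-m}\int_{F_j}(\beta\tilde p)^2=p_e^{-2\alpha}\|\psi(a_j,\cdot)\|_{L^2}^2+o(1).
\end{equation}
Hence $\bar\nu((\beta\tilde p)^2)\to p_e^{1-2\alpha}\|\psi\|^2_{L^2}$. It remains to show that $\bar\nu(\Gamma^2)\to0$ when $\Omega_e\neq0$.

Each fibre $F_j$ contributes at most $C/n_B$ to $|\Gamma(e'')|$. If it contributes at $e''\in F_k$, then Lemma~\ref{lem:hol} and~\eqref{eq:cltacc} give
\[
e''=\Phi_e\big(ha_k,\tfrac12h^2\Omega_e(a_j,a_k)+o(h^2)\big).
\]
So any two fibres $j,j'$ contributing at $e''$ satisfy $|\Omega_e(a_j-a_{j'},a_k)|\leq o(1)$, with a deterministic $o(1)$. Let $N_3$ count the triples $(j,j',k)$ with this property and with $|a_j|,|a_{j'}|,|a_k|\leq2$. The zero set of a nonzero polynomial has measure zero, and triples with a repeated index contribute $O(n_B^2)$ in expectation. Hence $\EE N_3=o(n_B^3)$.

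Now $\sum_k\sup_{F_k}\Gamma^2\leq CN_3/n_B^2$. By~\eqref{eq:L1} and the Cauchy--Schwarz inequality,
\[
\bar\nu(\Gamma^2)\leq\frac C{n_B}\sum_k\sup_{F_k}|\Gamma|\leq C\big(N_3/n_B^3\big)^{1/2}=o_P(1).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:iff}]
Let $Z=\sqrt{n_*/\epsilon}\,(\hat Hf-Hf)(e)$. The error of the generator is $(n_*\epsilon)^{-1/2}Z+o(1)$, and the stated condition is equivalent to $n_*\epsilon\to\infty$. Passing to subsequences, we may assume~\eqref{eq:regime}. By~\eqref{eq:condvar} and~\eqref{eq:repr}, $Z$ is tight, which proves sufficiency. For necessity it is enough to show that $Z$ does not tend to $0$ in probability.

The Fourier transform of $\bar\kappa$ has modulus less than $1$ away from the origin, and $\bar\psi\neq0$. So $\bar\psi-\alpha\bar\psi*\bar\kappa\neq0$. For $\tau<\infty$ this function is the $b$-integral of $\psi-\alpha\psi*_\tau\kappa$. Hence $\sigma^2>0$ whenever Theorem~\ref{thm:clt} applies. If $\lambda=1$, then~\eqref{eq:repr} gives a nondegenerate normal limit in all cases.

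There remains the case $\tau=\infty$ and $\lambda<1$. Put $\Psi(a)=\|\psi(a,\cdot)\|_{L^2}$. Since $P_{kj}$ has Jacobian $1+O(h)$, the kernel $\ell^{-m}W$ on $F_j\times F_k$, $j\neq k$, has both marginals equal to $\bar\kappa(a_k-a_j)+o(1)$. Schur's test, Minkowski's inequality, \eqref{eq:beta2} and the law of large numbers give, uniformly in $k$,
\[
\Big(\ell^{-m}\int_{F_k}\Gamma^2\Big)^{1/2}\leq p_e^{-\alpha}(\Psi*\bar\kappa)(a_k)+o_P(1).
\]
Therefore
\[
\bar\nu(G^2)^{1/2}\geq p_e^{1/2-\alpha}\big(\|\Psi\|_{L^2}-\|\Psi*\bar\kappa\|_{L^2}\big)-o_P(1),
\]
and the bracket is positive by Plancherel's theorem. Given $\cB$, the Berry--Esseen theorem shows that $\sqrt{n_E}\,\theta(G)$ is asymptotically normal with variance bounded below. By~\eqref{eq:repr}, $\limsup\PP\{|Z|\leq t\}=O(t)$ as $t\downarrow0$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:pca}}

Let $\Pi(x)$ be the orthogonal projection onto $T_xM$ and $\hat\Pi_j=B_jB_j^\top$. Put
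\[
h_0=\sqrt{\ePCA}\leq h,\qquad n_0=(N_B-1)h_0^d,\qquad s=h_0^3+h_0\sqrt{\log N_B/n_0}.
\]

\begin{lemma}\label{lem:pca}
There is a deterministic matrix field $\Theta$ with $\|\Theta\|_{C^1(M)}\leq C$ and the following property. If $h_0\leq1/C$ and $n_0\geq C\log N_B$, then with probability at least $1-N_B^{-A}$,
\[
\hat\Pi_j=\Pi(\xi_j)+h_0^2\,\Theta(\xi_j)+O(s)\qquad\text{for all }j .
\]
The same holds conditionally on $\xi_1=x$.
\end{lemma}

\begin{proof}
Let $Y_k=(\xi_k-\xi_j)/h_0$ and $\Sigma_j=n_0^{-1}\sum_{k\neq j}K_{\mathrm{PCA}}(|Y_k|)Y_kY_k^\top$. Given $\xi_j$, the mean of $\Sigma_j$ is $\Sigma(\xi_j,h_0)$, where
\[
\Sigma(x,t)=\int_{T_xM}K_{\mathrm{PCA}}(|a|)\,YY^\top\,(J_x^M\,\bar p\circ\phi_x)(ta)\,da,\qquad Y=\frac{\phi_x(ta)-x}t .
\]
The vector $Y$ extends smoothly across $t=0$. So $\Sigma$ is $C^3$ in $(x,t)$, and the substitution $a\mapsto-a$ shows that it is even in $t$. Also $\Sigma(x,0)=c\,\bar p(x)\Pi(x)$. For small $t$, the projection $\Pi_t(x)$ onto the $d$ leading eigenvectors is therefore $C^3$ and even in $t$. Thus $\Pi_t=\Pi+t^2\Theta+O(|t|^3)$ with $\Theta\in C^1$.

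Write $\Pi'=\Pi_{h_0}(\xi_j)$. When $|Y_k|\leq1$ we have $(I-\Pi')Y_k=O(h_0)$. Moreover $(I-\Pi')\Sigma_j\Pi'$ has conditional mean zero. Bernstein's inequality, applied entrywise, gives for all $j$
\[
\|\Sigma_j-\Sigma(\xi_j,h_0)\|\leq C\sqrt{\frac{\log N_B}{n_0}},\qquad
\|(I-\Pi')\Sigma_j\Pi'\|\leq Ch_0\sqrt{\frac{\log N_B}{n_0}} .
\]
By the first bound, the eigenvalues of $\Pi'\Sigma_j\Pi'$ on the range of $\Pi'$ exceed those of $\Sigma_j$ on $\ker\hat\Pi_j$ by at least some $c>0$. Under this condition the $\sin\theta$ theorem~\cite{DK} states that $\|\hat\Pi_j-\Pi'\|\leq c^{-1}\|(I-\Pi')\Sigma_j\Pi'\|$. This proves the claim. Fixing $\xi_1$ alters one summand, which changes the two bounds by $O(1/n_0)$ and $O(h_0/n_0)$ respectively.
\end{proof}

The weights in Definition~\ref{def:pca} are those built from the transports $\hat P_{ji}=Q_jO_{ji}Q_i^\top$.

\begin{lemma}\label{lem:align}
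On the event of Lemma~\ref{lem:pca}, these transports are $(\eta,\zeta)$-accurate with $\eta=Ch^3$ and $\zeta=C(h^4+hs)$.
\end{lemma}

\begin{proof}
For nearby projections $\Pi,\Pi'$ of rank $d$, let
\[
U(\Pi',\Pi)=\Pi'\Pi\,\big(I-(\Pi-\Pi')^2\big)^{-1/2}
\]
be the polar factor of $\Pi'\Pi$. It is smooth, it maps the range of $\Pi$ isometrically onto that of $\Pi'$, and $U(\Pi,\Pi')U(\Pi',\Pi)=\Pi$. Nearest orthogonal matrices are polar factors, so $O_{ji}=B_j^\top U(\hat\Pi_j,\hat\Pi_i)B_i$ and $Q_j=U(\Pi(\xi_j),\hat\Pi_j)B_j$.

Let $y=\phi_x(u)$. For small symmetric matrices $X,X'$, let $\Pi_1,\Pi_2$ be the projections onto the $d$ leading eigenvectors of $\Pi(x)+X$ and $\Pi(y)+X'$. Define a smooth family of endomorphisms of $T_xM$ by
\[
\mathcal F_x(u,X,X')=P_{xy}\,U(\Pi(y),\Pi_2)\,U(\Pi_2,\Pi_1)\,U(\Pi_1,\Pi(x))-I .
\]
With $x=\xi_i$, $y=\xi_j$, $X=\hat\Pi_i-\Pi(x)$ and $X'=\hat\Pi_j-\Pi(y)$, we have $P_{xy}\hat P_{ji}=I+\mathcal F_x(u,X,X')$.

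Since $\mathcal F_x(0,X,0)=\mathcal F_x(0,0,X')=0$, the derivative in $(X,X')$ vanishes at the origin. Writing $\varrho=\|X\|+\|X'\|$, we get
\begin{equation}\label{eq:F}
\mathcal F_x(u,X,X')=\mathcal F_x(u,0,0)+\mathcal M_x(u;X,X')+O(|u|^2\varrho+\varrho^2),
\end{equation}
where $\mathcal M_x$ is linear in $u$ and linear in the pair $(X,X')$.

Next, $\mathcal F_x(u,0,0)=O(|u|^3)$, as in~\cite[Theorem B.2]{SW}. To see this, let $\mathsf E(t)\in\RR^{D\times d}$ be a parallel orthonormal frame along a unit speed geodesic from $x$. From $\mathsf E'^\top\mathsf E=0$ we get that $\mathsf E''^\top\mathsf E=-\mathsf E'^\top\mathsf E'$ is symmetric. So $\mathsf E(t)^\top\mathsf E(0)$ is symmetric and positive definite up to $O(t^3)$, and its polar factor is $I+O(t^3)$. That polar factor is the matrix of $I+\mathcal F_x(u,0,0)$ in the frame $\mathsf E(0)$.

Let $\mathcal S_x(u)$ be the sum of the cubic Taylor term of $\mathcal F_x(u,0,0)$ and of $h_0^2\mathcal M_x(u;\Theta(x),\Theta(x))$. It is deterministic, odd in $u$, and $O(h^3)$ for $|u|\leq h$. By Lemma~\ref{lem:pca}, both $X$ and $X'$ equal $h_0^2\Theta(x)+O(h^3+s)$. Since $s\leq Ch$, \eqref{eq:F} gives
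\[
P_{xy}\hat P_{ji}=I+\mathcal S_x(u)+O(h^4+hs).
\]
For a unit vector $v\in T_xM$, let $\omega_v(u)$ be the component of $\mathcal S_x(u)v$ orthogonal to $v$. The unit vector $P_{xy}\hat P_{ji}v$ is then within $O(h^4+hs)$ of $\varphi_v(\omega_v(u))$. Now apply $P_{yx}$ and~\eqref{eq:gauge}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:pca}]
By Lemma~\ref{lem:align},
\[
h\eta+\zeta\leq C\big(h^4+hh_0\sqrt{\log N_B/n_0}\big).
\]
Part (i) follows from Propositions~\ref{prop:bias} and~\ref{prop:uniform}.

For (ii) we verify~\eqref{eq:cltacc}, with $h_0=h$ and $n_0=n_B$. Lemma~\ref{lem:pca} gives $\PP(\mathcal T)\to1$, and $n_B/\log N_B\to\infty$ gives $\eta+\zeta=o(h^2)$. The last condition requires $n_*h^6\to0$, which is assumed, and $h^2n_*\log N_B/n_B\to0$. Now $\log N_B\leq C(\log n_B+\log(1/h))$. Eventually $3\leq n_*\leq\min\{n_B,h^{-6}\}$, so $n_*\log n_B/n_B\leq\log n_*\leq6\log(1/h)$. Hence $h^2n_*\log N_B/n_B=O(h^2\log(1/h))$.
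\end{proof}

\begin{remark}\label{rem:proj}
We have $\Pi(\xi_j)B_j=Q_j\big(I-B_j^\top(\Pi(\xi_j)-\hat\Pi_j)^2B_j\big)^{1/2}$. So the normalized projection of $B_jc_{j,s}$ used in~\cite{Gao1} lies within $O(h_0^4+s^2)=O(\zeta)$ of $x_{j,s}$. Since $\mathscr H^\alpha_{\epsilon,\delta}$ is a stochastic matrix, evaluating $f$ at those points changes the expansion by $O(\zeta)$. Both parts of Theorem~\ref{thm:pca} absorb this error.
\end{remark}

\subsection{Proof of Theorem~\ref{thm:minimax}}

(i) For $\epsilon=\mathfrak r$ and $\delta\asymp\epsilon$ we have $n_*\geq c\,\epsilon^{-3}\log N_B$, and $L\leq(A+1)\log N_B$. So the right side of~\eqref{eq:uniform} is $O(\epsilon^2)$. It remains to note that $(2-\gamma)\cL_1+(\gamma-1)\cL_2=\cL_\gamma$.

(ii) We follow the usual reduction to testing~\cite[Chapter 2]{Tsy}, perturbing either the base density or the conditional densities. Let $s$ be the larger of
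\[
s_B=(\log N_B/N_B)^{1/(d+6)}\qquad\text{and}\qquad s_E=\big(\log N_B/(N_BN_F)\big)^{1/(d+m+6)} .
\]
Then $\mathfrak r\leq2s^2$. Let $\mathcal Z$ be the horizontal vector field on $E$ corresponding to $\nabla^Hf$. Choose a bundle chart $(u,w)$ on which $\mathcal Zu_1\geq c$. Let $p_0=1/\mu(E)$, and write $d\mu=\varrho(u,w)\,du\,dw$ and $\bar p_0\,d\mathrm{vol}_M=\bar\varrho(u)\,du$.

Take smooth $\chi_1$ on $\RR^d$ and $\chi_2$ on $\RR^m$, supported in the open unit balls and of integral zero. Require $\chi_1(u)=u_1$ and $\chi_2=1$ on the balls of radius $1/2$. Choose $J\asymp s^{-d}$ disjoint balls of radius $s$ in the base chart, with centres $u^k$. Put $p_k=p_0(1+c_0s^3g_k)$, where
\[
g_k=\begin{cases}\chi_1((u-u^k)/s)/\bar\varrho(u)\quad\text{on whole fibres},& s=s_B,\\
\chi_1((u-u^k)/s)\,\chi_2(w/s)/\varrho(u,w),& s>s_B.\end{cases}
\]
For small $c_0$, every $p_k$ belongs to $\mathcal P_R$. In the first case only the base density changes, and in the second only the conditional densities change. Let $\PP_k$ be the law of the sample under $p_k$. The chain rule and the bound $\mathrm{KL}\leq\chi^2$ show that $\mathrm{KL}(\PP_k\|\PP_0)$ is at most $Cc_0^2N_Bs^{d+6}$ in the first case, and at most $Cc_0^2N_BN_Fs^{d+m+6}$ in the second. In each case this equals $Cc_0^2\log N_B$.

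Fano's inequality states that any test for $k\in\{1,\dots,J\}$ errs, for some $k$, with probability at least
\[
1-\frac{\max_k\mathrm{KL}(\PP_k\|\PP_0)+\log2}{\log J}.
\]
Since $\log J\geq c\log N_B$, this is at least $3/4$ once $c_0$ is fixed small enough and $N_B$ is large.

Let $t_k$ be the function $\cL_\gamma f$ for the density $p_k$, and let $\mathcal C_k=\{|u-u^k|<s/2,\ |w|<s/2\}$. On $\mathcal C_k$ we have $\mathcal Zg_k\geq c/s$ and $\nabla^Vg_k=O(1)$, while $p_{k'}$ is constant there for $k'\neq k$. Since $\alpha<1$, it follows that $|t_k-t_{k'}|\geq c_1s^2$ on $\mathcal C_k$.

Under $\PP_k$, each fibre independently places a sample point in $\mathcal C_k$ with probability at least $cs^d\min\{1,N_Fs^m\}$. Both $N_Bs^d$ and $N_BN_Fs^{d+m}$ are at least $s^{-6}$. So $\mathcal C_k$ contains a sample point with probability at least $3/4$ for large $N_B$.

Given an estimator $\hat t$, let $\hat k$ minimize $\max_{i,r}|\hat t-t_k|(x_{i,r})$. If $\mathcal C_k$ contains a sample point and $\max_{i,r}|\hat t-t_k|(x_{i,r})<c_1s^2/2$, then $\hat k=k$. Hence for some $k$ the error is at least $c_1s^2/2\geq c_1\mathfrak r/4$ with $\PP_k$-probability at least $1/2$. \qed

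\begin{thebibliography}{99}
\bibitem{BP} E.~Bae and W.~Polonik, \emph{First-order asymptotic expansions for spectral convergence of normalized graph Laplacians constructed from samples on manifolds}, arXiv:2611.13623.
\bibitem{Bel} A.~Bella\"iche, \emph{The tangent space in sub-Riemannian geometry}, in Sub-Riemannian Geometry, Progr. Math. 144, Birkh\"auser, 1996.
\bibitem{CY} T.~T. Cai and M.~Yuan, \emph{Optimal estimation of the mean function based on discretely sampled functional data: phase transition}, Ann. Statist. 39 (2011).
\bibitem{CD} Y.~Chaubet and V.~Divol, \emph{Minimax spectral estimation of weighted Laplace operators}, arXiv:2511.22694.
\bibitem{CW} X.~Cheng and N.~Wu, \emph{Eigen-convergence of Gaussian kernelized graph Laplacian by manifold heat interpolation}, Appl. Comput. Harmon. Anal. 61 (2022); arXiv:2101.09875.
\bibitem{CL} R.~R. Coifman and S.~Lafon, \emph{Diffusion maps}, Appl. Comput. Harmon. Anal. 21 (2006).
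\bibitem{DK} C.~Davis and W.~M. Kahan, \emph{The rotation of eigenvectors by a perturbation. III}, SIAM J. Numer. Anal. 7 (1970).
\bibitem{Gao1} T.~Gao, \emph{Hypoelliptic diffusion maps I: tangent bundles}, arXiv:1503.05459.
\bibitem{Gao2} T.~Gao, \emph{The diffusion geometry of fibre bundles: horizontal diffusion maps}, Appl. Comput. Harmon. Anal. 50 (2021); arXiv:1602.02330.
\bibitem{GLV} N.~Garc\'ia Trillos, C.~Li, and R.~Venkatraman, \emph{Minimax rates for the estimation of eigenpairs of weighted Laplace--Beltrami operators on manifolds}, arXiv:2506.00171.
\bibitem{GK} E.~Gin\'e and V.~Koltchinskii, \emph{Empirical graph Laplacian approximation of Laplace--Beltrami operators: large sample results}, IMS Lecture Notes Monogr. Ser. 51 (2006).
\bibitem{HAL} M.~Hein, J.-Y. Audibert, and U.~von Luxburg, \emph{Graph Laplacians and their convergence on random neighborhood graphs}, J. Mach. Learn. Res. 8 (2007).
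\bibitem{Hoe} W.~Hoeffding, \emph{A class of statistics with asymptotically normal distribution}, Ann. Math. Statist. 19 (1948).
\bibitem{LGLS} C.~Li, N.~Garc\'ia Trillos, H.~Li, and L.~Suchan, \emph{Central limit theorems for the eigenvalues of graph Laplacians on data clouds}, arXiv:2507.18803.
\bibitem{Singer} A.~Singer, \emph{From graph to manifold Laplacian: the convergence rate}, Appl. Comput. Harmon. Anal. 21 (2006).
\bibitem{SW} A.~Singer and H.-T. Wu, \emph{Vector diffusion maps and the connection Laplacian}, Comm. Pure Appl. Math. 65 (2012).
\bibitem{Tsy} A.~B. Tsybakov, \emph{Introduction to Nonparametric Estimation}, Springer, 2009.
\bibitem{YWWT} S.-Y. Yeh, Y.-A. Wu, H.-T. Wu, and M.-P. Tsui, \emph{Accelerate vector diffusion maps by landmarks}, arXiv:2603.21247.
\end{thebibliography}

\end{document}
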